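# Continuous Two-Dimensional Feedback Systems over Networks: When Uniform Sampling Fails and How Fast the Grid Must Be Refined

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $\mathcal L_2$ stability of a continuous two-dimensional (2-D) Roesser plant under sampling, quantization and event-triggered transmission. Yan, Su, Gupta and Antsaklis proved stability assuming passivity levels for the sampled plant. We start from the levels of the continuous plant. First, we consider single-input single-output linear plants with nontrivial levels, zero boundary data and no imaginary eigenvalues in the two diagonal blocks of the state matrix. If two explicit polynomials are Hurwitz, uniform sampling with a small period $h$ lowers the levels by $O(h)$. Otherwise all nontrivial levels are lost, and no causal controller stabilizes the sampled plant. Next, for every globally Lipschitz dissipative plant with $H^1$ boundary data, we show that an exponentially refined grid keeps the loss at $O(h)$. For small $h$, the known inequalities on passivity levels then give stability on the whole quadrant, including between samples. Finally, for detectable linear plants we find the critical refinement rate for a finite gain from the boundary data to the state.

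## I. Introduction

Heat exchangers, gas absorption and other transport processes evolve in two continuous variables and are commonly written in the state-space form of Roesser [2]. A digital controller for such a process reads the output at isolated points and holds the input constant on cells. Its messages are also quantized and may be sent intermittently.

For discrete 2-D models, dissipative control was developed in [3], and event-triggered and quantized designs have since been given in [4]–[7]. These works take the discrete model as given. For continuous 2-D plants, the closest work that we know is that of Yan, Su, Gupta and Antsaklis [1]. Their closed-loop result [1, Theorem 4] gives a finite gain for the sampled signals on a bounded spatial domain, and their Remark 4 indicates an extension to the quadrant. It assumes passivity levels for the *sampled* plant.

Two ways to obtain those levels are offered in [1]. The first, [1, Theorem 1], tests a finite-dimensional discretization (see [8]). That discretization is not exact, and Section IV shows that the test can succeed for a sampled plant that cannot be stabilized. The second, [1, Theorem 2], assumes a bound on the output derivatives. Among linear plants, only parallel connections of two 1-D systems can satisfy this bound (Remark 1). Thus stability of a coupled continuous plant over a network is not settled by these results.

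For 1-D systems, the loss of dissipativity under fast sampling is small under suitable regularity assumptions [9]–[11]. For infinite-dimensional systems, sample-and-hold can destroy stability [12], and internal stabilization by a finite-dimensional sampled-data controller requires a finite-dimensional unstable part [13]. Our lower bound on the number of cells is a quantitative relative of this last fact. Our obstruction for uniform grids is different, since it involves only the samples of a plant started from rest.

The contributions are as follows.

1. For linear plants with zero boundary data, we give a criterion for the preservation of passivity levels under fast uniform sampling. It is necessary and sufficient for scalar input and output when the diagonal blocks have no imaginary eigenvalues (Theorem 1). When it fails in this class, every causal controller fails (Theorem 4(i)).
2. For globally Lipschitz plants, we remove the derivative assumption of [1] by grading the grid (Theorem 2). No grading is needed if the plant is detectable and each of its two state equations is contractive in its own state.
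3. In these cases, and for fine enough grids, we prove the closed-loop theorem of [1] with the levels of the continuous plant, on the whole quadrant, and for the continuous output (Theorem 3).
4. For linear plants, we bound from below the number of cells that any control law needs for a finite gain from $H^1$ boundary data to the state (Theorem 4(ii)). For detectable plants its exponent matches that of our grids.

Section II fixes the model. Section III states the results, Section IV applies them to the heat exchanger of [1], and Section V concludes.

**Notation:** The Euclidean norm and its induced matrix norm are written $|\cdot|$, as is the length of an interval. We write $z=(z_1,z_2)$ and $\partial_k=\partial/\partial z_k$. A *rectangle* is a set $Z=[0,Z_1)\times[0,Z_2)$, and $\|\cdot\|_Z$ is the $\mathcal L_2$ norm on it. A polynomial is *Hurwitz* if all its roots have negative real part; nonzero constants are Hurwitz. Zero counts as an imaginary number. The letter $c$ denotes a positive constant that may change between formulas.

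## II. Backgrounds

### A. Preliminaries

The plant $G_p$ is

$$\partial_1x_h=f_h(x_h,x_v,u),\qquad \partial_2x_v=f_v(x_h,x_v,u),\qquad y=g(x_h,x_v,u)\tag{1}$$

on $z_1,z_2\ge0$, with $x=(x_h,x_v)\in\mathbb R^{n_h}\times\mathbb R^{n_v}$ and $u,y\in\mathbb R^m$. The boundary data are $x_h(0,\cdot)=\varphi_h$ and $x_v(\cdot,0)=\varphi_v$. We take $\varphi=(\varphi_h,\varphi_v)$ in $H^1(0,\infty)$ and write $\|\varphi\|$ for its $H^1$ norm.

**Assumption 1.** The maps $f=(f_h,f_v)$ and $g$ vanish at the origin and are globally Lipschitz with constant $L$.

This assumption holds throughout. Inputs are locally bounded Borel functions. Picard iteration gives a unique locally bounded solution that satisfies the integral form of (1) at every point, so point samples are well defined. The linear case is

$$\begin{pmatrix}\partial_1x_h\\ \partial_2x_v\end{pmatrix}=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}x+\begin{pmatrix}B_1\\B_2\end{pmatrix}u,\qquad y=\begin{pmatrix}C_1&C_2\end{pmatrix}x+Du,\tag{2}$$

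with transfer function $G(s_1,s_2)=D+C(\operatorname{diag}(s_1I,s_2I)-A)^{-1}B$.

**Definition 1.** Let $\omega(u,y)=y^TQy+2y^TSu+u^TRu$, with $Q,R$ symmetric. The plant is *$(Q,S,R)$-dissipative* if there is a bias $\zeta_p(\varphi)\in[0,\infty]$, with $\zeta_p(0)=0$, such that

$$\int_Z\omega(u,y)\,dz\ge-\zeta_p(\varphi)\tag{3}$$

for all inputs, boundary data and rectangles. It is *input-feedforward output-feedback passive*, written IF-OFP$(\rho,\nu)$, if $\omega=y^Tu-\rho|y|^2-\nu|u|^2$. The levels are *nontrivial* if $\rho\nu<1/4$.

The storage-function definition in [1] implies (3) when the storage vanishes at the origin, with $\zeta_p$ the energy stored on the boundary. Nothing is lost by considering nontrivial levels. Indeed, if $\rho\nu\ge1/4$, then either both levels are negative and $\omega\ge0$ identically, or both are positive and the plant is also IF-OFP$(0,0)$.

**Definition 2.** The plant is *detectable* if there is $c_0$ such that $\|x\|_Z\le c_0(\|u\|_Z+\|y\|_Z+\|\varphi\|)$ for all inputs, boundary data and rectangles.

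For example, a quadratic storage function with an additional dissipation $c|x|^2$ gives detectability.

### B. Problem Formulation

**Definition 3.** A *grid* is a locally finite partition of the quadrant into cells $K=K_1\times K_2=[a,a')\times[b,b')$. A *grid rectangle* is a rectangle that is a union of cells. We require every bounded set to lie in a grid rectangle. The grid is *nested* if, for each cell $K$,

- every cell meeting $[0,a)\times K_2$ has a vertical side containing $K_2$, and
- every cell meeting $K_1\times[0,b)$ has a horizontal side containing $K_1$.

The uniform grid with periods $h_1,h_2$ is nested. A signal is *held* if it is constant on each cell. The sampled plant $\hat G_p$ maps a held input $u$ to the held output $\hat y$ that equals $y(a,b)$ on $K$. Its dissipativity is defined by (3) with $\hat y$ in place of $y$, for held inputs and grid rectangles. On a uniform grid this is the sampler and zero-order hold of [1], and $u(i,j),\hat y(i,j)$ denote the cell values.

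The network is that of [1]:

$$u=r_p-\mathcal Q_c(y_c),\qquad u_c=r_c+v.\tag{4}$$

Here $r=(r_p,r_c)$ is a held external input, and the controller $G_c$ maps the held signal $u_c$ to the held signal $y_c$. The signal $v$ is the last transmitted value of $\mathcal Q_p(\hat y)$. The quantizers satisfy

$$|\mathcal Q_p(\xi)-\xi|\le\delta_p|\xi|,\qquad|\mathcal Q_c(\xi)-\xi|\le\delta_c|\xi|,\qquad \delta_p,\delta_c\in[0,1),$$

as logarithmic quantizers do. Causality refers to the componentwise order of the lower left corners of the cells.

We ask on which grids the dissipativity of $G_p$ passes to $\hat G_p$, and when the loop (4) can be made $\mathcal L_2$-stable.

## III. Main Results

We treat sampling first, then the complete loop, and then the converse results. Proofs are in the Appendix.

### A. Dissipativity of Sampled 2-D Systems

Our aim is the estimate

$$\|y-\hat y\|_Z\le\alpha h\,(\|u\|_Z+\|y\|_Z+\|\varphi\|)\tag{5}$$

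for held inputs and grid rectangles, where $h$ is the mesh parameter and $\alpha$ does not depend on $h$. The passage from an error estimate to dissipativity follows the method of [1], [10], [11].

**Lemma 1.** *Suppose that (5) holds and $\alpha h\le1/2$. With $c_*=6\alpha(3|Q|+2|S|)$,*

$$\int_Z\omega(u,y)\,dz\le\int_Z\omega(u,\hat y)\,dz+c_*h\big(\|u\|_Z^2+\|\hat y\|_Z^2+\|\varphi\|^2\big).\tag{6}$$

*Hence, if $G_p$ is $(Q,S,R)$-dissipative, then $\hat G_p$ is $(Q+c_*hI,S,R+c_*hI)$-dissipative.*

Consider first the linear plant (2). Factor the least common denominator of the entries of $G$ as

$$d_1(s_1)\,d_2(s_2)\,p(s_1,s_2),$$

where $p$ has no nonconstant factor that depends on one variable only. Define the *edge polynomials* as follows:

- $p_1(s_1)$ is the coefficient of the highest power of $s_2$ in $p$;
- $p_2(s_2)$ is the coefficient of the highest power of $s_1$ in $p$.

The denominator divides $\det(\operatorname{diag}(s_1I,s_2I)-A)$, in which $s_1^{n_h}s_2^{n_v}$ has coefficient one. Comparing leading coefficients shows that $d_kp_k$ divides $\det(s_kI-A_{kk})$ and that $\deg p_k=\deg_{s_k}p$.

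As in the 1-D theory [14], the periods are *nonpathological* if, for $k=1,2$, no two eigenvalues of $A_{kk}$ differ by a nonzero integer multiple of $2\pi\mathrm i/h_k$. All sufficiently small periods are nonpathological.

**Lemma 2.** *Consider (2) with $\varphi=0$ on a uniform grid with nonpathological periods. Let $p_1(\lambda)=0$ with $\operatorname{Re}\lambda>0$. Take any $m$ held inputs whose values on the cell $(0,0)$ are linearly independent. For at least one of them, and some row $j\le2n_v+1$,*

$$\limsup_{i\to\infty}\frac{\ln|(u(i,j),\hat y(i,j))|}{ih_1}\ge\operatorname{Re}\lambda.\tag{7}$$

*For such a root of $p_2$, the symmetric statement holds in some column $i\le2n_h+1$.*

The reason is that sampling turns a root of an edge polynomial into an essential singularity of the sampled transfer function.

**Theorem 1.** *Consider (2) with $\varphi=0$ on a uniform grid, and let $h=\max(h_1,h_2)$.*

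*(i) Let $G_p$ be IF-OFP$(\rho,\nu)$ with nontrivial levels, and let $p_1,p_2$ be Hurwitz. Assume either that $d_1,d_2$ are Hurwitz, or that $m=1$ and $d_1,d_2$ have no imaginary roots. Then there is $\alpha$ such that (5) holds for all $h\le1$. For all sufficiently small $h$, $\hat G_p$ is IF-OFP$(\rho-c_*h,\nu-c_*h)$.*

*(ii) If $p_1$ or $p_2$ has a root with positive real part and the periods are nonpathological, then $\hat G_p$ has no nontrivial IF-OFP levels.*

If $m=1$ and $A_{11},A_{22}$ have no imaginary eigenvalues, then for small periods exactly one of the two cases applies to any plant with nontrivial levels. The same is true for every $m$ if, in addition to the eigenvalue condition, $G$ is nonconstant, $n_h,n_v\ge1$, and the determinant above is irreducible. In that case the criterion is that $A_{11}$ and $A_{22}$ be stable matrices.

The order $h$ in (i) cannot be improved, as is familiar in 1-D. The plant $G=1/(s_1+1)$ is IF-OFP$(1,0)$, and its sampled response at the Nyquist frequency is $-\tanh(h_1/2)$. Hence sampled levels $(1-\varepsilon,-\varepsilon)$ require $\varepsilon\ge\tanh(h_1/2)$.

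We turn to nonlinear plants. Choose $\mu_1\in\mathbb R$ and $P_h>0$ such that

$$(\xi-\xi')^TP_h\big[f_h(\xi,x_v,u)-f_h(\xi',x_v,u)\big]\le\mu_1(\xi-\xi')^TP_h(\xi-\xi')\tag{8}$$

for all arguments. Choose $\mu_2$ and $P_v$ in the same way for $f_v$ as a function of $x_v$. One can always take $\mu_k=L$. For (2), Lyapunov's equation allows any $\mu_k>\lambda_k$, where $\lambda_k$ is the largest real part of an eigenvalue of $A_{kk}$.

**Theorem 2.** *Consider (1) on a nested grid, and let $0<h\le1$. Assume one of the following.*

*(a) The plant is detectable, $\kappa_k\ge0$ and $\kappa_k>\mu_k$ for $k=1,2$, and for every cell $K$ and every $z\in K$,*

$$|K_2|\le he^{-\kappa_1z_1},\qquad|K_1|\le he^{-\kappa_2z_2}.$$

*(b) For some $\kappa>L$, every cell $K$ and every $z\in K$, both $|K_1|$ and $|K_2|$ are at most $he^{-\kappa(z_1+z_2)}$.*

*Then (5) holds with an $\alpha$ that does not depend on $h$ or on the choice of grid with the given rates. In particular, if $G_p$ is $(Q,S,R)$-dissipative and $\alpha h\le1/2$, then $\hat G_p$ is $(Q+c_*hI,S,R+c_*hI)$-dissipative.*

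Such grids exist. Start from the uniform grid of side $h$. For (a), divide its cell $(i,j)$ into

$$2^{\lceil\kappa_1(i+1)h/\ln2\rceil}\ \text{ equal rows and }\ 2^{\lceil\kappa_2(j+1)h/\ln2\rceil}\ \text{ equal columns}.\tag{9}$$

For (b), use $2^{\lceil\kappa(i+j+2)h/\ln2\rceil}$ parts in each direction. If $\mu_1,\mu_2<0$, case (a) allows $\kappa_1=\kappa_2=0$, and hence a uniform grid.

**Remark 1.** Assumption 1 of [1] requires $\int|\partial_1y|^2dz_1\le\alpha_1^2\int|u|^2dz_1$ on each horizontal line, for all inputs. Let $\Psi(z)$ be the step response matrix of (2), and apply a constant input $\xi$ for $z_2<\tau$ and zero afterwards. For $z_2>\tau$ we have $y=[\Psi(z_1,z_2)-\Psi(z_1,z_2-\tau)]\xi$, and the assumption forces $\partial_1y=0$. Since $\xi$ and $\tau$ are arbitrary, $\partial_1\partial_2\Psi=0$. Thus $G$ must have the form $G_1(s_1)+G_2(s_2)$. Theorems 1 and 2 have no such restriction.

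### B. Quantized and Event-triggered 2-D Systems

Let the *continuous* plant be IF-OFP$(\rho_p,\nu_p)$. Let $G_c$ be IF-OFP$(\rho_c,\nu_c)$ on the grid, with bias $\zeta_c$. We use the constants of [1, Theorem 3]: for $\beta_1,\beta_2>0$,

$$\begin{aligned}q_1&=-(\rho_p+\nu_c)+(\delta_p^2+2\delta_p)|\nu_c|+(1+\tfrac{\beta_2}2)\delta_p^2+\tfrac1{2\beta_1},\\ q_2&=-(\rho_c+\nu_p)+(\delta_c^2+2\delta_c)|\nu_p|+(1+\tfrac{\beta_1}2)\delta_c^2+\tfrac1{2\beta_2}.\end{aligned}$$

Suppose that $q_1,q_2<0$. Fix $\theta_1,\theta_2\in(0,1)$ and put $\epsilon^2=|\nu_c|-\nu_c+1/(4\theta_2|q_2|)$.

We apply the triggering inequality of [1] cell by cell. Cells on the line $z_2=0$ always transmit. In a nested grid, every other cell $K$ has a unique cell $K^-$ directly below it. The sensor is silent, and $v_K=v_{K^-}$, if $e=\mathcal Q_p(\hat y_K)-v_{K^-}$ satisfies

$$\epsilon^2|e|^2+2\nu_c\,e^T\mathcal Q_p(\hat y_K)\le\frac{\theta_1|q_1|}{(1+\delta_p)^2}\,|\mathcal Q_p(\hat y_K)|^2.\tag{10}$$

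Otherwise it transmits, and $v_K=\mathcal Q_p(\hat y_K)$. If $g$ does not depend on $u$ and $G_c$ is causal, the loop has a unique solution, obtained by recursion over the cells.

**Theorem 3.** *Let the plant and grid be as in Theorem 1(i), with $\varphi=0$, or as in Theorem 2. Suppose that $q_1,q_2<0$. There are $h_0,\gamma>0$ such that, for $h\le h_0$, every solution of the loop (4), (10) satisfies*

$$\|y\|_Z^2+\|\hat y\|_Z^2+\|y_c\|_Z^2+\|u\|_Z^2\le\gamma^2\big(\|r\|_Z^2+\|\varphi\|^2+\zeta_p(\varphi)+\zeta_c\big)\tag{11}$$

*on every grid rectangle. If the plant is detectable, $\|x\|_Z^2$ may be added on the left.*

**Remark 2.** A suitable controller exists whenever the plant levels are nontrivial. Since $1-4\rho_p\nu_p>0$, there is $k_0$ with $\rho_p+k_0+\nu_pk_0^2>0$. For small $\varepsilon>0$, the gain $y_c=k_0u_c$ is IF-OFP$(\varepsilon-\nu_p,\varepsilon-\rho_p)$ on every grid. Taking $\beta_1,\beta_2$ large and then $\delta_p,\delta_c$ small gives $q_1,q_2<0$.

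**Remark 3.** The proofs use only the cells in $Z$, and they use (10) only after integration over $Z$. On a bounded spatial domain $z_1<Z_1$, the row-summed trigger of [1] is therefore covered too, for rectangles of full width. If the plant is detectable and $\mu_2<0$, a uniform grid with $h_1\le h_0$ and $h_2\le h_0e^{-\kappa_1Z_1}$ suffices on that domain.

### C. Limits on Digital Control of 2-D Systems

By a *causal scheme* we mean any causal map from $(\hat y,r_c)$ to the signal subtracted from $r_p$, such that the loop equations are uniquely solvable at each cell. It may be nonlinear and shift-varying, and it may contain any quantizers and triggers. Let $N(\ell)$ be the number of cells that meet $Z_\ell=[0,\ell)\times[0,1)$.

**Theorem 4.** *Consider the linear plant (2).*

*(i) Let $p_1$ or $p_2$ have a root $\lambda$ with $\operatorname{Re}\lambda>0$. Let the grid be uniform with nonpathological periods, and let $\varphi=0$ and $r_c=0$. For every causal scheme there is an $r_p$, supported on one cell, for which $(u,\hat y)$ grows exponentially as in Lemma 2.*

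*(ii) Let $\lambda_1>0$ and $\varepsilon>0$. There is $c_\varepsilon>0$, depending only on the plant and $\varepsilon$, with the following property. Take any grid and any $\ell\ge1$. Suppose that for every $\varphi$ some held input achieves $\|x\|_{Z_\ell}\le\gamma\|\varphi\|$. Then*

$$N(\ell)\ge c_\varepsilon\gamma^{-1}e^{(\lambda_1-\varepsilon)\ell}.$$

*The symmetric statement holds in the other coordinate.*

In (ii) the grid is fixed in advance, but the input may be chosen with full knowledge of $\varphi$. In (i), an unstable root of $p_2$ produces growth within the first $2n_h+2$ columns. That obstruction therefore persists on bounded spatial domains with at least this many columns.

**Corollary 1.** *Let (2) have $D=0$ and nontrivial IF-OFP levels.*

*(i) Suppose that $A_{11},A_{22}$ have no imaginary eigenvalues, and that $m=1$ or $d_1,d_2$ are Hurwitz. For $\varphi=0$ and every sufficiently fine uniform grid, the loop can be made $\mathcal L_2$-stable if and only if $p_1,p_2$ are Hurwitz.*

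*(ii) Suppose that the plant is detectable, $\zeta_p(\varphi)\le c\|\varphi\|^2$, and $\lambda_1>0$. Consider the grids on which some causal scheme gives, for $r=0$, a finite gain from $\varphi\in H^1$ to $x\in\mathcal L_2$. The infimum of $\limsup_{\ell\to\infty}\ell^{-1}\ln N(\ell)$ over these grids equals $\lambda_1$.*

## IV. Example

Take the heat exchanger of [1, Section IV] and change its coefficient $a_0$ from $1$ to $1+\eta$, where $|\eta|\le0.9$:

$$\partial_1x_h=x_h+\eta x_v+u,\qquad\partial_2x_v=x_h-x_v,\qquad y=x_h+x_v.$$

Its transfer function is

$$G=\frac{s_2+2}{(s_1-1)(s_2+1)-\eta}.$$

For the levels $(\rho_p,\nu_p)=(-1.2,-0.1)$,

$$\omega-\partial_1(0.5x_h^2)-\partial_2(1.2x_v^2)=0.2x_h^2-\eta x_hx_v+1.1x_v^2+0.1(u+5x_v)^2.\tag{12}$$

The right side is positive definite because $\eta^2<0.88$. So the plant is IF-OFP$(-1.2,-0.1)$ and detectable.

Use the design of [1]: $y_c=3u_c$, $(\rho_c,\nu_c)=(1/6,3/2)$, $\delta_p=\delta_c=0.04$, $\beta_1=36$ and $\beta_2=56$. Then $q_1<-0.117$ and $q_2<-0.019$. There are three conclusions.

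- If $\eta=0$, then $p=1$ and the unstable pole belongs to $d_1$. By Theorem 3, the design is $\mathcal L_2$-stable from zero boundary data on every sufficiently fine uniform grid.
- If $\eta\ne0$, then $p_1=s_1-1$. All periods are nonpathological, since the diagonal blocks are scalars. By Theorem 4(i), no causal scheme stabilizes the plant on any uniform grid of the quadrant, however small $|\eta|$ is.
- For every such $\eta$, we may take $\mu_1=1$ and $\mu_2=-1$. The design is $\mathcal L_2$-stable for all $H^1$ boundary data on the grid (9) with any $\kappa_1>1$, $\kappa_2=0$ and small $h$. By Theorem 4(ii), no grid (9) with $\kappa_1<1$ admits a finite gain from $\varphi$ to $x$.

Finally, take $h_1=h_2=h$ in [1, Theorem 1]. The discretization used there has $A_d=I+hA+O(h^2)$ and $B_d=hB+O(h^2)$. With $P=\operatorname{diag}(0.5,1.2)/h$, the quadratic form of its matrix inequality tends to the negative of (12) as $h\to0$. The test therefore certifies the levels $(-1.2,-0.1)$ for all small $h$. For $\eta\neq0$, Theorem 1(ii) shows that the true sampled plant has no nontrivial levels. The test is thus a statement about the approximate model only.

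## V. Conclusion

We have derived $\mathcal L_2$ stability of a sampled, quantized and event-triggered 2-D loop from the passivity levels of a globally Lipschitz continuous plant, on suitably graded grids. For the linear plants of Corollary 1, two edge polynomials decide whether a uniform grid works, and the spectral abscissa of a diagonal block is the critical refinement rate. The classification for uniform grids leaves out imaginary roots, and multivariable plants whose only unstable factors are $d_1$ or $d_2$. Those plants are still covered by the graded grids of Theorem 2.

## Appendix

### A. Proof of Lemma 1

Put $\Delta=y-\hat y$ and $\sigma=\|u\|_Z+\|\hat y\|_Z+\|\varphi\|$. By (5), $\|\Delta\|_Z\le\alpha h(\sigma+\|\Delta\|_Z)$, so

$$\|\Delta\|_Z\le2\alpha h\sigma\le\sigma.\tag{13}$$

We have $\omega(u,y)-\omega(u,\hat y)=\Delta^TQ(2\hat y+\Delta)+2\Delta^TSu$. Its integral is at most $2\alpha h(3|Q|+2|S|)\sigma^2$. Since $\sigma^2\le3(\|u\|_Z^2+\|\hat y\|_Z^2+\|\varphi\|^2)$, (6) follows. ∎

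### B. Proof of Theorem 1(i)

Let $\mathcal J_k$ denote integration from $0$ in $z_k$. A rational matrix $F=\sum_{i,j\ge0} F_{ij}s_1^{-i}s_2^{-j}$ that is holomorphic at $(\infty,\infty)$ acts on inputs by

$$Fu=\sum_{i,j} F_{ij}\mathcal J_1^i\mathcal J_2^ju.$$

The series converges uniformly on bounded sets, products correspond to compositions, and Picard iteration gives $y=Gu$ at every point. We use the standard consequence of the Paley–Wiener theorem: $\|Fu\|_Z\le c\|u\|_Z$ for all $u$ and $Z$ if and only if $F$ is holomorphic and bounded on $\Pi=\{\operatorname{Re}s_1>0,\ \operatorname{Re}s_2>0\}$.

*Step 1: derivatives inside a cell.* Define

$$T_1F=s_1[F-F(\infty,s_2)],\qquad T_2F=s_2[F-F(s_1,\infty)].$$

For a held input, $F(\infty,s_2)u$ does not depend on $z_1$ within a column of the grid. Hence $\partial_1(Fu)=(T_1F)u$ in each cell, and likewise for $\partial_2$. On each half-open cell these functions are uniform limits of polynomials. On a cell with corner $(a,b)$,

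$$y(z)-y(a,b)=\int_a^{z_1}\partial_1y(\sigma,z_2)\,d\sigma+\int_b^{z_2}\partial_2y(z_1,\tau)\,d\tau-\int_a^{z_1}\!\!\int_b^{z_2}\partial_1\partial_2y\,d\tau\,d\sigma.$$

The Cauchy–Schwarz inequality and summation over the cells give

$$\|y-\hat y\|_Z\le h_1\|(T_1G)u\|_Z+h_2\|(T_2G)u\|_Z+h_1h_2\|(T_1T_2G)u\|_Z.\tag{14}$$

*Step 2: an auxiliary feedback.* Since $\rho\nu<1/4$, the set of $k_0$ with $\rho+k_0+\nu k_0^2>0$ is open and nonempty. Choose $k_0\ne0$ in it with $I+k_0D$ invertible. For $r_0=u+k_0y$,

$$\omega(u,y)=-(\rho+k_0+\nu k_0^2)|y|^2+(1+2\nu k_0)y^Tr_0-\nu|r_0|^2.\tag{15}$$

So (3) gives $\|y\|_Z+\|u\|_Z\le c\|r_0\|_Z$. Therefore $M=(I+k_0G)^{-1}$ and $GM$ are holomorphic and bounded on $\Pi$.

We have $u=Mr_0$ and $\|r_0\|_Z\le c(\|u\|_Z+\|y\|_Z)$. By (14), it suffices to show that $(TG)M$ is holomorphic and bounded on $\Pi$ for $T\in\{T_1,T_2,T_1T_2\}$.

*Step 3: removing the unstable roots of $d_1,d_2$.* Let $b_k(s)=\prod(s-\lambda)/(s+\bar\lambda)$, the product being over the roots of $d_k$ with positive real part, with multiplicity. Put

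$$M_0=M/(b_1b_2),\qquad H=b_1b_2G.$$

If $d_1,d_2$ are Hurwitz, then $M_0=M$. Otherwise $m=1$. Write $G=G_{\rm num}/G_{\rm den}$ in lowest terms. Then $M=G_{\rm den}/(G_{\rm den}+k_0G_{\rm num})$ is also in lowest terms. So $M$ vanishes on each line $s_k=\lambda$ in $\Pi$ to at least the order of $b_k$. By the maximum principle in each variable, $M_0$ is holomorphic and bounded on $\Pi$ in this case too.

*Step 4: behavior at infinity.* Let $\mathbb H$ be the closed right half-plane together with $\infty$, and let

$$\mathcal X=(\{\infty\}\times\mathbb H)\cup(\mathbb H\times\{\infty\}).$$

This is a compact subset of the product of two Riemann spheres. Let $(m_1,m_2)$ be the bidegree of $p$. The function $p/((s_1+1)^{m_1}(s_2+1)^{m_2})$ restricts to $p_k(s_k)/(s_k+1)^{m_k}$, $k=1,2$, on the two parts of $\mathcal X$. It has no zero there, since $p_k$ is Hurwitz of degree $m_k$.

Also, $b_k(s)(s+1)^{\deg d_k}/d_k(s)$ is holomorphic on $\mathbb H$, and the numerators of $G$ have bidegree at most that of the denominator. It follows that $H$ is holomorphic near $\mathcal X$.

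Define

$$E_1F=s_1[F-b_1(s_1)F(\infty,s_2)],\qquad E_2F=s_2[F-b_2(s_2)F(s_1,\infty)].$$

Since $b_k(\infty)=1$, the bracket in $E_k$ vanishes at $s_k=\infty$. So $E_k$ preserves holomorphy near $\mathcal X$. Moreover $b_1b_2T_kF=E_k(b_1b_2F)$. Consequently $(TG)M=(EH)M_0$, where $E$ is respectively $E_1$, $E_2$ or $E_1E_2$. By compactness of $\mathcal X$, this function is bounded on $\Pi\cap\{\max_k|s_k|\ge R_0\}$ for some $R_0$.

On expanding $E$, the same function is a polynomial times a sum of two kinds of terms. One term is $HM_0=GM$. The others are products of $M_0$ with factors among $b_1$, $b_2$, $H(\infty,s_2)$, $H(s_1,\infty)$ and $H(\infty,\infty)$. All these terms are holomorphic and bounded on $\Pi$. Hence $(TG)M$ is holomorphic on $\Pi$ and is also bounded where $\max_k|s_k|\le R_0$.

This proves (5), and Lemma 1 gives the levels. ∎

### C. Proofs of Lemma 2 and Theorem 1(ii)

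By symmetry we treat a root $\lambda$ of $p_1$. Suppose that (7) fails for all $m$ inputs and all $j\le2n_v+1$.

*Step 1: the exact sampled model.* Let $\Sigma=\operatorname{spec}A_{11}\cup\{0\}$, and note that $\lambda\in\Sigma$. Eliminating $x_h$ gives

$$G(s,s_2)=\tilde D(s)+\tilde C(s)(s_2I-\tilde A(s))^{-1}\tilde B(s),\qquad\tilde A(s)=A_{22}+A_{21}(sI-A_{11})^{-1}A_{12}.$$

The four coefficient matrices are proper rational functions with poles in $\operatorname{spec}A_{11}$. For fixed $s$, this 1-D system has the step response

$$\Theta(s,\tau)=\tilde D(s)+\tilde C(s)\int_0^\tau e^{\sigma\tilde A(s)}d\sigma\,\tilde B(s),$$

which is holomorphic in $s$ outside $\Sigma$, including at $\infty$. The step response of the plant is

$$\Psi(z)=\sum_{i,j}G_{ij}\frac{z_1^iz_2^j}{i!\,j!}=\frac1{2\pi\mathrm i}\oint e^{sz_1}\Theta(s,z_2)\frac{ds}s,$$

where the contour consists of small circles around the points of $\Sigma$. For small $w$, therefore,

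$$\Psi_j(w):=\sum_{i\ge0}\Psi(ih_1,jh_2)w^i=\frac1{2\pi\mathrm i}\oint\frac{\Theta(s,jh_2)}{1-we^{sh_1}}\frac{ds}s.$$

Shrinking the circles continues $\Psi_j$ holomorphically to $\mathbb C\setminus\{e^{-\sigma h_1}:\sigma\in\Sigma\}$.

Put $w=e^{-\xi h_1}$, with $\xi\ne\lambda$ near $\lambda$. The periods are nonpathological and $\operatorname{Re}\lambda>0$, so the circles around the other points of $\Sigma$ contribute functions holomorphic at $\xi=\lambda$. Enlarge the circle around $\lambda$ to a fixed small radius, so that it encloses $\xi$. The new integral is holomorphic at $\xi=\lambda$, and the residue crossed is $-\Theta(\xi,jh_2)/(h_1\xi)$. Thus

$$\Psi_j(e^{-\xi h_1})-\frac{\Theta(\xi,jh_2)}{h_1\xi}\quad\text{is holomorphic at }\xi=\lambda.\tag{16}$$

*Step 2: slow growth forces meromorphy.* Let $U_j(w)$ and $Y_j(w)$ be the $m\times m$ matrices whose columns are $\sum_iu(i,j)w^i$ and $\sum_i\hat y(i,j)w^i$ for the $m$ inputs. The indicator of a cell is a signed sum of four shifted steps. Hence, with $\Psi_{-1}=0$,

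$$Y_j=(1-w)\sum_{l=0}^j(\Psi_l-\Psi_{l-1})U_{j-l}.$$

By our supposition, the $U_j$ and $Y_j$ with $j\le2n_v+1$ are holomorphic in a disc about $0$ that contains $e^{-\lambda h_1}$. Also $\det U_0(0)\ne0$. By induction on $j$, the corresponding $\Psi_j$ are meromorphic in that disc. By (16), $\Theta(\cdot,jh_2)$ is meromorphic at $\lambda$ for $j\le2n_v+1$.

*Step 3: a recurrence with meromorphic coefficients.* Choose an irreducible factor $p_0$ of $p$ over $\mathbb C$ whose leading coefficient in $s_2$ vanishes at $\lambda$. Choose an entry $G_*$ of $G$ whose reduced denominator is divisible by $p_0$. Let $t_j(s)$ be the same entry of $\Theta(s,jh_2)$.

By the Cayley–Hamilton theorem, the sequence $(t_j)$ satisfies the recurrence with characteristic polynomial $(X-1)\det(XI-e^{h_2\tilde A(s)})$. Let

$$\Gamma(s,X)=X^n+\sum_{l<n}\Gamma_l(s)X^l,\qquad n\le n_v+1,$$

be the characteristic polynomial of a recurrence of least order over the field of meromorphic functions on $\mathbb C\setminus\Sigma$.

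The Hankel matrix $(t_{i+l})_{0\le i,l<n}$ is nonsingular over this field. Otherwise a shorter relation would hold at $n$ consecutive initial indices, and the recurrence would extend it to all indices. By Cramer's rule, each $\Gamma_l$ is a rational expression in $t_0,\dots,t_{2n-1}$. By Step 2, it is meromorphic at $\lambda$. So there is $n'$ such that, for $s\ne\lambda$ near $\lambda$,

$$\Gamma(s,X)=0\quad\Longrightarrow\quad|X|\le c|s-\lambda|^{-n'}.\tag{17}$$

*Step 4: roots of the recurrence.* Outside a countable set of values of $s$, which we take to contain $\Sigma$, the following statements hold.

- Every root $\mu$ of $p_0(s,\cdot)$ is a pole of $G_*(s,\cdot)$. Indeed, $p_0$ and the numerator of $G_*$ are coprime, so they have finitely many common zeros.
- No such root is an integer multiple of $2\pi\mathrm i/h_2$. Indeed, $p_0$ has no factor depending on $s_2$ alone.
- No two eigenvalues of $\tilde A(s)$ differ by $2\pi\mathrm il/h_2$ with $l$ a nonzero integer. Indeed, $\det(\tilde A\otimes I-I\otimes\tilde A-(2\pi\mathrm il/h_2)I)$ is rational in $s$, and it is nonzero at $\infty$ because $\tilde A(\infty)=A_{22}$.

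For such $s$ and $\mu$, the chosen entry of $\Theta(s,\tau)$ is an exponential polynomial in $\tau$, with exponents in $\operatorname{spec}\tilde A(s)\cup\{0\}$. The polynomial multiplying $e^{\mu\tau}$ is nonzero, and no other exponent $\mu'$ has $e^{h_2\mu'}=e^{h_2\mu}$. So $e^{h_2\mu}$ is a characteristic root of every recurrence satisfied by $(t_j(s))$. For such $s$ near $\lambda$, (17) gives

$$p_0(s,\mu)=0\quad\Longrightarrow\quad|e^{h_2\mu}|\le c|s-\lambda|^{-n'}.\tag{18}$$

*Step 5: contradiction.* Let $n_0=\deg_{s_2}p_0$, and let $\mu\to+\infty$ through real values. The polynomials $\mu^{-n_0}p_0(\cdot,\mu)$ converge to a nonzero polynomial that vanishes at $\lambda$. By Hurwitz's theorem, they have roots $s(\mu)\to\lambda$.

Since $p_0$ has no factor depending on $s_1$ alone, $p_0(s,\cdot)$ is a nonzero polynomial for every $s$. This has two consequences. First, $s(\mu)$ avoids the exceptional set of Step 4 for all but countably many $\mu$. Second, $|p_0(\lambda,\mu)|$ is bounded away from zero for large $\mu$. But

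$$|p_0(\lambda,\mu)|=|p_0(\lambda,\mu)-p_0(s(\mu),\mu)|\le c\mu^{n_0}|s(\mu)-\lambda|,$$

so $|s(\mu)-\lambda|^{-1}\le c\mu^{n_0}$. Now (18) gives $e^{h_2\mu}\le c\mu^{n_0n'}$ for arbitrarily large $\mu$, which is impossible. This proves Lemma 2.

For Theorem 1(ii), suppose that $\hat G_p$ has nontrivial levels, and choose $k_0$ for them as in Appendix B. The loop $u=r_0-k_0\hat y$ is uniquely solvable cell by cell. Let $r_0$ be a coordinate vector on the cell $(0,0)$ and zero elsewhere. By (15), applied to $\hat y$, both $u$ and $\hat y$ are square summable. The $m$ resulting values $u(0,0)$ are the columns of $(I+k_0D)^{-1}$. This contradicts Lemma 2. ∎

### D. Proof of Theorem 2

In case (a), make a linear change of each state so that $P_h$ and $P_v$ are identities; this changes only the constants. Put $w=1$, $\chi=e^{-\kappa_1z_1}$ and $\vartheta=\kappa_1-\mu_1$. In case (b), put $\mu_1=L$, $w=\chi=e^{-\kappa(z_1+z_2)}$ and $\vartheta=\kappa-L$.

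In both cases $\vartheta>0$ and $\chi\le w\le1$, and on each cell $|K_1|\le hw$ and $|K_2|\le h\chi$. Write $F=(F_h,F_v)=f(x,u)$ along the trajectory.

On a cell $K$ with corner $(a,b)$, split

$$x_h(z)-x_h(a,b)=\underbrace{x_h(z)-x_h(a,z_2)}_{\Delta'}+\underbrace{x_h(a,z_2)-x_h(a,b)}_{\Delta''}.$$

Since $\partial_1x_h=F_h$, we have $\int_K|\Delta'|^2\le|K_1|^2\int_K|F_h|^2$. Hence $\|\Delta'\|_Z\le h\|wF_h\|_Z$.

To bound $\Delta''$, fix $z_2\in K_2$ and let $\psi(\sigma)=x_h(\sigma,z_2)-x_h(\sigma,b)$ for $0\le\sigma\le a$. Because the grid is nested, $u(\sigma,z_2)=u(\sigma,b)$ for $\sigma<a$. The vertical equation bounds the difference of $x_v$ at these two points by $\int_{K_2}|F_v(\sigma,\tau)|d\tau$. So (8) gives, almost everywhere,

$$\frac d{d\sigma}|\psi|\le\mu_1|\psi|+L\int_{K_2}|F_v(\sigma,\tau)|\,d\tau.$$

Also $|\psi(0)|\le\int_{K_2}|\varphi_h'|$. By Gronwall's inequality, $|\Delta''|\le\int_{K_2}W(a,\tau)\,d\tau$, where

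$$W(z_1,\tau)=e^{\mu_1z_1}|\varphi_h'(\tau)|+L\int_0^{z_1}e^{\mu_1(z_1-\sigma)}|F_v(\sigma,\tau)|\,d\sigma.$$

The function $e^{-\mu_1z_1}W$ is nondecreasing in $z_1$, and $|K_1|\le1$. Hence $W(a,\tau)\le e^{|\mu_1|}W(z_1,\tau)$ for $z_1\in K_1$. By the Cauchy–Schwarz inequality,

$$\int_K|\Delta''|^2\le|K_1||K_2|^2\int_{K_2}W(a,\tau)^2d\tau\le e^{2|\mu_1|}h^2\int_K(\chi W)^2.$$

Moreover,

$$(\chi W)(z_1,\tau)\le e^{-\vartheta z_1}|\varphi_h'(\tau)|+L\int_0^{z_1}e^{-\vartheta(z_1-\sigma)}|(wF_v)(\sigma,\tau)|\,d\sigma.$$

Summing over the cells and applying Young's convolution inequality gives

$$\|\Delta''\|_Z\le e^{|\mu_1|}h\Big(\frac{\|\varphi\|}{\sqrt{2\vartheta}}+\frac L\vartheta\|wF_v\|_Z\Big).$$

The symmetric estimates hold for $x_v$. The input is constant on each cell, $g$ is Lipschitz, and $|F|\le L(|x|+|u|)$. Therefore

$$\|y-\hat y\|_Z\le ch\big(\|wx\|_Z+\|u\|_Z+\|\varphi\|\big).\tag{19}$$

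In case (a), detectability turns (19) into (5). In case (b), integrate

$$\partial_1(w^2|x_h|^2)+\partial_2(w^2|x_v|^2)\le2w^2\big(-(\kappa-L)|x|^2+L|x||u|\big)$$

over $Z$. This gives $2(\kappa-L)\|wx\|_Z^2\le2L\|wx\|_Z\|u\|_Z+\|\varphi\|^2$. Hence $\|wx\|_Z\le c(\|u\|_Z+\|\varphi\|)$, and (5) again follows from (19). Lemma 1 gives the last assertion. ∎

### E. Proof of Theorem 3

The algebra leading to (20) is that of [1, Theorems 3 and 4]. Let $\omega_p,\omega_c$ be the two supply rates, and put

$$Y=(\hat y,y_c),\qquad\Delta_p=\mathcal Q_p(\hat y)-\hat y,\qquad\Delta_c=\mathcal Q_c(y_c)-y_c,\qquad e=\mathcal Q_p(\hat y)-v.$$

Inequality (10) holds for this $e$ on every cell, since $e=0$ on cells that transmit. As $\epsilon>0$, it also implies $\|e\|_Z\le c\|\hat y\|_Z$.

The quantizer bounds and Young's inequality give

$$\begin{aligned}&\omega_p(-\mathcal Q_c(y_c),\hat y)+\omega_c(\mathcal Q_p(\hat y),y_c)\\&\quad=-\rho_p|\hat y|^2-\nu_c|\hat y+\Delta_p|^2-\rho_c|y_c|^2-\nu_p|y_c+\Delta_c|^2-\hat y^T\Delta_c+y_c^T\Delta_p\\&\quad\le q_1|\hat y|^2+q_2|y_c|^2.\end{aligned}$$

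Replacing $\mathcal Q_p(\hat y)$ by $v$ adds

$$-y_c^Te+2\nu_ce^T\mathcal Q_p(\hat y)-\nu_c|e|^2\le\theta_2|q_2||y_c|^2+\epsilon^2|e|^2+2\nu_ce^T\mathcal Q_p(\hat y).$$

By (10), the integral of the last two terms is at most $\theta_1|q_1|\|\hat y\|_Z^2$. The integral of the whole sum is therefore at most $-2c_1\|Y\|_Z^2$, where $2c_1=\min_k(1-\theta_k)|q_k|$.

Adding $r_p$ and $r_c$ to the two inputs changes the integral by at most $c\|r\|_Z(\|Y\|_Z+\|r\|_Z)$. So, for a constant $c_2$ independent of the grid,

$$\int_Z\big[\omega_p(u,\hat y)+\omega_c(u_c,y_c)\big]dz\le-c_1\|Y\|_Z^2+c_2\|r\|_Z^2.\tag{20}$$

Theorem 1(i) or Theorem 2 gives (5). Choose $h_0\le1$ with $\alpha h_0\le1/2$ and $9c_*h_0\le c_1/2$. Combine (20) with (6), the dissipativity of $G_p$ and $G_c$, and the bound $\|u\|_Z^2\le2\|r\|_Z^2+8\|Y\|_Z^2$. We obtain

$$\tfrac12c_1\|Y\|_Z^2\le(c_2+2c_*)\|r\|_Z^2+c_*\|\varphi\|^2+\zeta_p(\varphi)+\zeta_c.$$

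This bounds $\hat y$, $y_c$ and $u$. Inequality (13) then bounds $y$. If the plant is detectable, the bound on $x$ follows as well. ∎

### F. Proofs of Theorem 4 and Corollary 1

*Theorem 4(i).* Fix a coordinate vector $\xi$. If $u(0,0)=\xi$, then $\hat y(0,0)=D\xi$, and by causality the scheme returns a determined vector $\xi'$ on that cell. Let $r_p=\xi+\xi'$ on the cell $(0,0)$ and zero elsewhere. By unique solvability, the solution has $u(0,0)=\xi$. Apply Lemma 2 to the $m$ inputs obtained in this way.

*Theorem 4(ii).* We use the dimension count behind lower bounds for Kolmogorov widths [15].

For $u=0$ and $\varphi_v=0$, the horizontal state on $0\le z_2<1$ is $x_h(z_1,\cdot)=e^{z_1\mathcal A}\varphi_h$. Here $\mathcal A=A_{11}+\mathcal V$ is a bounded operator on $\mathcal L_2(0,1)^{n_h}$, with

$$(\mathcal V\psi)(\tau)=\int_0^\tau A_{12}e^{A_{22}(\tau-\sigma)}A_{21}\psi(\sigma)\,d\sigma.$$

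For $s\notin\operatorname{spec}A_{11}$, let $R_s=(sI-A_{11})^{-1}$. Then

$$(sI-\mathcal A)^{-1}=\sum_{n\ge0}(R_s\mathcal V)^nR_s.$$

For $n\ge1$, the $n$th term is a causal convolution whose kernel is bounded by $c^n/(n-1)!$, locally uniformly in $s$. So the series converges, and $\operatorname{spec}\mathcal A\subset\operatorname{spec}A_{11}$.

Integrate the resolvent around the eigenvalues with real part $\lambda_1$. The resulting Riesz projection $\mathcal P$ is real. It is the sum of the corresponding spectral projection $P_0$ of $A_{11}$ and a causal convolution with bounded kernel. On the range of $\mathcal P$, the spectral radius formula for $e^{-\mathcal A}$ gives

$$\|e^{z_1\mathcal A}\varphi_h\|_2\ge c\,e^{(\lambda_1-\varepsilon)z_1}\|\varphi_h\|_2,\qquad z_1\ge0,\tag{21}$$

where $\|\cdot\|_2$ is the norm of $\mathcal L_2(0,1)$.

Fix a unit vector $\xi$ with $P_0\xi=\xi$, and put $n=mN(\ell)+1$. For $\psi$ in the span of $\sin(\pi l\tau)$, $1\le l\le n$, set $\varphi_h=\mathcal P(\xi\psi)$ on $(0,1)$. The map $\psi\mapsto\xi^T\varphi_h$ is the identity plus a Volterra operator, so it has a bounded inverse. Hence

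$$\|\varphi_h\|_2\ge c\|\psi\|_2.\tag{22}$$

Since $\psi(0)=0$, we have $\varphi_h'=\mathcal P(\xi\psi')$. Also $\|\psi'\|_2\le\pi n\|\psi\|_2$. Extend $\varphi_h$ by $\varphi_h(1)e^{1-\tau}$ for $\tau>1$, which does not affect the solution on $Z_\ell$. Then

$$\|\varphi\|\le cn\|\psi\|_2.\tag{23}$$

The constants in (21)–(23) do not depend on $n$, $\ell$ or the grid.

The responses $x_h$ to held inputs from zero boundary data form a subspace of $\mathcal L_2(Z_\ell)^{n_h}$ of dimension at most $n-1$. So there is $\psi\ne0$ whose free response is orthogonal to this subspace. For this $\varphi$ and every held input, $\|x\|_{Z_\ell}$ is at least the norm of the free response.

Integrate the square of (21) over $\ell-1\le z_1<\ell$, and use (22), (23) and the hypothesis. This gives

$$e^{(\lambda_1-\varepsilon)\ell}\|\psi\|_2\le c\gamma n\|\psi\|_2.$$

Since $n\le(m+1)N(\ell)$, the bound follows.

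*Corollary 1.* Since $D=0$, the loop with the controller of Remark 2 is uniquely solvable.

In (i), none of $d_1,d_2,p_1,p_2$ has an imaginary root. If $p_1,p_2$ are Hurwitz, Theorem 3 gives stability. Otherwise Theorem 4(i) applies, because small periods are nonpathological.

In (ii), Theorem 4(ii) gives the lower bound $\lambda_1$. For the upper bound, take any $\kappa_1>\lambda_1$ and $\kappa_2>\max(\lambda_2,0)$, and choose $\mu_k\in(\lambda_k,\kappa_k)$. Theorem 3 gives a finite gain on the grid (9) for small $h$. That grid has $N(\ell)=O(e^{\kappa_1\ell})$. ∎

## References

[1] Y. Yan, L. Su, V. Gupta and P. Antsaklis, "Analysis of two-dimensional feedback systems over networks using dissipativity," arXiv:1908.01654, 2019. Statement numbers refer to this version.

[2] R. P. Roesser, "A discrete state-space model for linear image processing," *IEEE Trans. Autom. Control*, vol. 20, pp. 1–10, 1975.

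[3] C. K. Ahn, P. Shi and M. V. Basin, "Two-dimensional dissipative control and filtering for Roesser model," *IEEE Trans. Autom. Control*, vol. 60, pp. 1745–1759, 2015.

[4] R. Yang, W. X. Zheng and Y. Yu, "Event-triggered sliding mode control of discrete-time two-dimensional systems in Roesser model," *Automatica*, vol. 114, 2020.

[5] R. Yang and W. X. Zheng, "Dissipativity-based event-triggered sliding mode control of discrete-time 2-D systems," *IEEE Trans. Autom. Control*, vol. 68, pp. 7863–7870, 2023.

[6] L. Shi, R. Tang, X. Yang, J. Ding, Z. Xu and Y. Li, "Event-triggered dynamic output quantized control for 2-D switched systems," *Nonlinear Anal. Model. Control*, vol. 28, pp. 34–55, 2023.

[7] Z. Zhou, L. Shi, W. Liu, X. Luo, S. Mo and J. Mou, "Quantization-based event-triggered control for synchronization of 2-D discrete-time switched master-slave systems in Roesser model," *Nonlinear Anal. Model. Control*, vol. 31, pp. 45–67, 2026.

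[8] C.-W. Chen, J. S.-H. Tsai and L.-S. Shieh, "Two-dimensional discrete-continuous model conversion," *Circuits Syst. Signal Process.*, vol. 18, 1999.

[9] D. S. Laila, D. Nešić and A. R. Teel, "Open- and closed-loop dissipation inequalities under sampling and controller emulation," *Eur. J. Control*, vol. 8, 2002.

[10] Y. Oishi, "Passivity degradation under the discretization with the zero-order hold and the ideal sampler," *Proc. IEEE Conf. Decision and Control*, 2010.

[11] X. Xu, N. Ozay and V. Gupta, "Passivity-based analysis of sampled and quantized control implementations," arXiv:1810.11950.

[12] H. Logemann, R. Rebarber and S. Townley, "Stability of infinite-dimensional sampled-data systems," *Trans. Amer. Math. Soc.*, vol. 355, pp. 3301–3328, 2003.

[13] H. Logemann, "Stabilization of well-posed infinite-dimensional systems by dynamic sampled-data feedback," *SIAM J. Control Optim.*, vol. 51, pp. 1203–1231, 2013.

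[14] T. Chen and B. A. Francis, *Optimal Sampled-Data Control Systems*. Springer, 1995.

[15] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.
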